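# On the Optimal Weights of a Multilayer Perceptron with Log-Concave Data and a Typical Wiener Solution

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We consider a multilayer perceptron with adjustable first-layer biases whose $N$ inputs have an arbitrary log-concave distribution. The training signal is a noisy linear function of the inputs, of fixed dimension. The criterion is bounded, need not be convex, and may distort the training signal arbitrarily. For most orientations of the whitened Wiener solution, we show that every network is matched, up to $O((1+\Lambda)/\sqrt N)$, by one whose first-layer weight vectors all lie in the span of the Wiener solution. Here $\Lambda$ is the Lipschitz constant of the criterion in the whitened input. Width and depth do not otherwise enter. Without any continuity assumption, the gap still tends to zero if the first layer has $o(\sqrt N)$ units.**

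**These results follow from a decomposition theorem. For most directions, an isotropic log-concave vector is within mean Euclidean distance $O(1/\sqrt N)$ of a point on a random straight line, where the point's coordinate in the given direction is nearly Gaussian and nearly independent of the line. The order $1/\sqrt N$ cannot be improved.**

## I. Introduction

Feuer and Cristi [1] studied a single perceptron with Gaussian data. They found that its optimal weight vector is collinear with the Wiener solution, apart from a degenerate case, and that the nonlinearity affects only the scale. They named multiple layers as the next problem. Their argument rests on an exact Gaussian identity, which raises the further question of whether the conclusion survives for other data.

Partial answers are known. Li and Duan [2] proved collinearity for *convex* criteria when the conditional mean of the data, given the relevant projection, is linear. Hall and Li [3] showed that this linearity holds approximately for most directions in high dimension. Most low-dimensional projections of a log-concave vector are nearly Gaussian [4], [5], and a single unit with squared error and non-Gaussian data is analyzed in [6]. For multilayer networks, alignment of the first layer is proved in [7], [8] with *Gaussian* data and weight decay. The importance of adjustable biases is emphasized in [8].

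These results do not cover a nonconvex network with non-Gaussian data. Conditional means do not control a nonconvex criterion. Theorems on typical projections do not apply either, because the weights are chosen by optimization and a wide first layer sees all $N$ coordinates.

Here we treat *any width, any depth, and any log-concave input*. Such inputs include uniform distributions on convex bodies and linearly filtered uniform or Laplacian noise. We assume a bounded criterion, adjustable biases, and a typically oriented Wiener solution. We also require either a Lipschitz constant or a first-layer width that is small compared with $\sqrt N$. Under these conditions, weights in the span of the Wiener solution are nearly optimal, and their scaling factors can be computed as if the data were Gaussian.

The main step is to approximate the entire $N$-dimensional distribution by a mixture of Gaussian distributions on lines, or on affine subspaces for a vector training signal. Classical localization [9] also produces one-dimensional "needles," but they depend on the functions being tested and need not be Gaussian. Our decomposition serves all criteria at once.

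## II. The Main Result

Let $X\in\mathbb R^N$ have zero mean and a log-concave density. Let the training signal be

$$d=W_o^TX+v\in\mathbb R^m \tag{1}$$

where $W_o$ has rank $m$, and $v$ has zero mean and is independent of $X$. With $R=E\{XX^T\}$ and $P=E\{Xd^T\}$, the matrix $W_o=R^{-1}P$ is the Wiener solution. The setting of [1] is $m=1$ with $X$ and $v$ Gaussian.

A first layer of $k$ units has weights $W\in\mathbb R^{N\times k}$ and biases $b\in\mathbb R^k$. The criterion is

$$J(W,b)=E\{f(W^TX+b,\,d)\} \tag{2}$$

where $f$ is a Borel function with values in $[0,1]$. It contains the activations, all upper layers, any nonlinear processing of $d$, and the loss.

We normalize by replacing $X$ with $R^{-1/2}X$ and $W$ with $R^{1/2}W$. Then $X$ is *isotropic*, meaning that it has zero mean and identity covariance. Let the columns of the $N\times m$ frame $\Theta$ be an orthonormal basis of the range of $R^{-1/2}P$, and put

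$$T=\Theta^TX,\qquad \Pi=I-\Theta\Theta^T. \tag{3}$$

Since $d-v$ is a linear function of $T$, averaging $f$ over $v$ lets us assume $d=T$. The weights spanned by the Wiener solution are now $W=\Theta\alpha^T$ with $\alpha\in\mathbb R^{k\times m}$. We call these weights *collinear*.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $d_{TV}$ is the total variation distance between laws. The letters $C,c$ denote positive universal constants. The vector $Z\in\mathbb R^m$ is standard Gaussian and independent of everything else.

*Theorem 1:* Let $X$ be isotropic and log-concave, let $\tau\ge2$, and put

$$\varepsilon=C\tau\, m^{3/2}/\sqrt N. \tag{4}$$

For every $\Theta$ in a set of frames of uniform (Haar) measure at least $1-e^{-\tau}$, there are a random matrix $A\in\mathbb R^{N\times m}$ and a random vector $B\in\mathbb R^N$, jointly distributed with $X$, such that $\Theta^TA=I$, $\Theta^TB=0$, and

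$$E|X-B-AT|\le\varepsilon \tag{5}$$

$$d_{TV}\big((A,B,T),(A,B,Z)\big)\le\varepsilon. \tag{6}$$

Note that (5) bounds the error in all $N$ coordinates together, although $|X|$ is of order $\sqrt N$.

*Proof:* We write $X$ as the gradient of a convex function of an auxiliary vector. We then show that this gradient is nearly affine on most translates of the range of $\Theta$.

*Step 1. The moment map.* Until Step 5, assume that $X$ has density $e^{-U}$, where $U$ is smooth and $\nabla^2U$ lies between two positive multiples of $I$. By [10], with the regularity recorded in [11, Sec. 2], there is a smooth convex $\varphi$ such that we may take

$$X=\nabla\varphi(\xi),\qquad \xi\text{ having density }e^{-\varphi}.$$

The Hessian $H=\nabla^2\varphi$ also lies between two positive multiples of $I$. Its use in Gaussian approximation is due to Fathi [12]. We write $H_l=\partial H/\partial\xi_l$, and $\varphi_{ijl}$ for the third derivatives. Integration by parts gives $EH=E\{XX^T\}=I$.

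The operator

$$Lg=\operatorname{tr}(H^{-1}\nabla^2g)-\nabla U(X)^T\nabla g$$

is symmetric for the law of $\xi$. Differentiating the change of variables formula $\log\det H=U(X)-\varphi$ once and twice gives, as in [13],

$$LX=-X,\qquad LH=-H+H\nabla^2U(X)H+Q\succeq Q-H \tag{7}$$

where $Q_{ij}=\operatorname{tr}(H^{-1}H_iH^{-1}H_j)$.

We use four known results. The first two are the Brascamp–Lieb inequality and the Bochner identity:

$$\operatorname{Var}g\le E\{\nabla g^TH^{-1}\nabla g\} \tag{8}$$

$$E(X^TV-\operatorname{div}V)^2=E\{V^THV\}+E\operatorname{tr}\big((DV)^2\big). \tag{9}$$

They hold for smooth functions $g(\xi)$ and vector fields $V(\xi)$ that are square integrable together with their first derivatives.

The third is Milman's inequality [11, eq. (15)]. With $K=161$,

$$E|\nabla g|^2\le K\,E(Lg)^2. \tag{10}$$

It holds on the domain of the self-adjoint operator $L$. Since $C_c^\infty$ is a core [11, Sec. 2], this domain contains every smooth $g$ with $g$ and $Lg$ square integrable.

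The fourth is the recently proved Kannan–Lovász–Simonovits inequality [14]–[16], with the constant of [11, Theorem 1]. For any log-concave vector $Y$ and smooth $g$,

$$\operatorname{Var}g(Y)\le K\,\|\operatorname{Cov}Y\|\;E|\nabla g(Y)|^2. \tag{11}$$

*Step 2. Second and third derivatives.* We claim that

$$E(\operatorname{tr}H-N)^2+E|H-I|^2+E|\nabla\operatorname{tr}H|^2+E\sum_l|H_l|^2\le CN. \tag{12}$$

We begin with the argument of Chen and Klartag [17] for $\operatorname{tr}H^2$, and carry it one power further. At a given point, use an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i$, and define

$$D_2=\sum_{i,j,l}\frac{\varphi_{ijl}^2}{\lambda_l},\qquad D_3=\sum_{i,j,l}\frac{\lambda_i\varphi_{ijl}^2}{\lambda_l}.$$

In this basis $Q_{ii}=\sum_{j,l}\varphi_{ijl}^2/(\lambda_j\lambda_l)$. The symmetry of $\varphi_{ijl}$, together with $\lambda_i^2+\lambda_j^2\ge2\lambda_i\lambda_j$ and $\lambda_i^3+\lambda_j^3\ge\lambda_i\lambda_j(\lambda_i+\lambda_j)$, gives

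$$\operatorname{tr}(HQ)\ge D_2,\qquad \operatorname{tr}(H^2Q)\ge D_3\ge\sum_l|H_l|^2.$$

By the chain rule and (7),

$$\tfrac12L\operatorname{tr}H^2=\operatorname{tr}(H\,LH)+D_2\ge2D_2-\operatorname{tr}H^2$$

$$\tfrac13L\operatorname{tr}H^3=\operatorname{tr}(H^2LH)+2D_3\ge3D_3-\operatorname{tr}H^3.$$

To integrate these inequalities, take smooth cutoffs $\chi_n(\xi)=\chi(\xi/n)$ increasing to $1$. Since $\nabla U(X)$ grows at most linearly in $\xi$, the functions $L\chi_n$ are uniformly bounded, and they tend to zero pointwise. Thus $E\{\chi_nLu\}=E\{uL\chi_n\}\to0$ for every bounded smooth $u$. Fatou's lemma yields

$$2ED_2\le E\operatorname{tr}H^2,\qquad 3ED_3\le E\operatorname{tr}H^3. \tag{13}$$

Applying (8) to the entries of $H$ gives $E\operatorname{tr}H^2-N\le ED_2$. Hence

$$E\operatorname{tr}H^2\le2N,\qquad E|H-I|^2\le N. \tag{14}$$

Next, in the eigenbasis, the $(i,j)$ entry of $\partial_l(H^{3/2})$ is $\varphi_{ijl}$ times the mean of $\frac32\sqrt\lambda$ between $\lambda_i$ and $\lambda_j$. The square of this mean is at most $\frac98(\lambda_i+\lambda_j)$. So (8) and (13) give

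$$E\operatorname{tr}H^3-|EH^{3/2}|^2\le\tfrac94ED_3\le\tfrac34E\operatorname{tr}H^3.$$

For any fixed matrix $M$,

$$E\operatorname{tr}(M^TH^{3/2})\le(E|H^{1/2}M|^2)^{1/2}(E|H|^2)^{1/2}\le|M|\sqrt{2N}.$$

Therefore $|EH^{3/2}|^2\le2N$, and

$$E\operatorname{tr}H^3\le8N,\qquad E\sum_l|H_l|^2\le 8N/3. \tag{15}$$

It remains to bound the two terms of (12) that involve $\operatorname{tr}H$. Put $w=|X|^2-\operatorname{tr}H$. The function $g=|X|^2/2$ has $\nabla g=HX$ and $Lg=-w$, so (10) gives $E|HX|^2\le KEw^2$. Taking $V=X$ in (9),

$$Ew^2=E\{X^THX\}+E\operatorname{tr}H^2\le(KN\,Ew^2)^{1/2}+2N.$$

Thus $Ew^2$ and $E|HX|^2$ are at most $CN$. Since $\operatorname{Var}|X|^2\le4KN$ by (11), we also have $E(\operatorname{tr}H-N)^2\le CN$.

Finally, apply (9) to each column of $H$, as (15) permits, and sum:

$$E|HX-\nabla\operatorname{tr}H|^2=E\operatorname{tr}H^3+E\sum_l|H_l|^2\le CN.$$

Together with the bound on $E|HX|^2$, this proves (12).

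*Step 3. Choice of the frame.* Define

$$\varepsilon_0(\Theta)^2=E|\Theta^T(H-I)\Theta|^2+E\sum_l|\Theta^TH_l\Theta|^2. \tag{16}$$

Consider the symmetric bilinear form

$$q(\theta,\theta')=\big(\theta^T(H-I)\theta',\ \theta^TH_1\theta',\ \dots,\ \theta^TH_N\theta'\big)$$

with values in the Hilbert space $\mathcal H=L^2(e^{-\varphi};\mathbb R^{N+1})$. If $\theta_1,\dots,\theta_m$ are the columns of $\Theta$, then $\varepsilon_0^2=\sum_{i,j}|q(\theta_i,\theta_j)|_{\mathcal H}^2$.

For symmetric $M$, the mean of $(\theta^TM\theta)^2$ over the unit sphere is

$$\frac{(\operatorname{tr}M)^2+2|M|^2}{N(N+2)}.$$

By (12), the $L^2$ norm of $|q(\theta,\theta)|_{\mathcal H}$ on the sphere is therefore at most $C/\sqrt N$.

Gaussian hypercontractivity bounds the $L^\tau$ norm of a Hilbert-valued quadratic polynomial by $\tau-1$ times its $L^2$ norm. For homogeneous polynomials this bound passes to the sphere, because the length and direction of a Gaussian vector are independent. For $i\ne j$,

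$$q(\theta_i,\theta_j)=\tfrac12[q(\theta_+,\theta_+)-q(\theta_-,\theta_-)]$$

where $\theta_\pm=(\theta_i\pm\theta_j)/\sqrt2$ are each uniform on the sphere. The triangle inequality in $L^{\tau/2}$ now bounds the $L^\tau$ norm of $\varepsilon_0$ by $C\tau m/\sqrt N$. By Markov's inequality,

$$\varepsilon_0(\Theta)\le C\tau m/\sqrt N \tag{17}$$

outside a set of measure at most $e^{-\tau}$. Fix a frame that satisfies (17).

*Step 4. The decomposition.* Write $\xi=\xi_0+\Theta s$ with $\xi_0=\Pi\xi$, and let $E_0$ denote expectation given $\xi_0$. The conditional density of $s$ is proportional to $e^{-\psi}$, where $\psi(s)=\varphi(\xi_0+\Theta s)$. Moreover,

$$T=\nabla\psi(s),\qquad \nabla^2\psi=\Theta^TH\Theta.$$

Put $S=s-E_0s$ and

$$\delta^2=E_0|\nabla^2\psi-I|^2+E_0\sum_l|\Theta^TH_l\Theta|^2,$$

so that $E\delta^2=\varepsilon_0^2$. Call $\xi_0$ *good* if $\delta\le1/(2\sqrt K)$, and suppose for now that it is good.

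Integration by parts gives $E_0T=0$ and $E_0\{TT^T\}=E_0\nabla^2\psi\preceq2I$. Let $\rho^2=\|E_0\{SS^T\}\|$. Applying (11) to the components of $T-S$ gives

$$E_0|T-S|^2\le K\rho^2\delta^2.$$

By the triangle inequality, $\rho\le\sqrt2+\sqrt K\rho\delta\le\sqrt2+\rho/2$, so $\rho\le3$. The conditional law therefore satisfies a Poincaré inequality with constant $9K$, and

$$E_0|T-S|^2\le9K\delta^2. \tag{18}$$

We first show that $X$ is nearly affine in $T$. The remainder

$$Y=X-E_0X-E_0\{H\Theta\}S$$

has conditional mean zero. So does its derivative in $s$, which is $H\Theta-E_0\{H\Theta\}$. The Hessian of its $l$th component is $\Theta^TH_l\Theta$. Two applications of the Poincaré inequality give $E_0|Y|^2\le(9K)^2\delta^2$. Define

$$A=\Theta+\Pi E_0\{H\Theta\},\qquad B=\Pi E_0X. \tag{19}$$

Then $X-B-AT=\Pi\big(Y+E_0\{H\Theta\}(S-T)\big)$, and hence

$$E_0|X-B-AT|\le C\delta\,\big(1+|E_0\{H\Theta\}|\big). \tag{20}$$

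We next show that $T$ is conditionally nearly Gaussian. Let $p$ be the conditional density of $S$, and $\gamma$ the density of $Z$. The gradient of $\log(p/\gamma)$ at $S$ is $S-T$. So (18), the Gaussian logarithmic Sobolev inequality, and Pinsker's inequality give

$$E_0\big(1-\gamma(S)/p(S)\big)_+=d_{TV}(p,\gamma)\le C\delta.$$

Since $\nabla\psi$ is a diffeomorphism, the total variation distance from the conditional law of $T$ to $\gamma$ equals

$$E_0\left(1-\frac{\gamma(S)}{p(S)}\;e^{(|S|^2-|T|^2)/2}\;\det\nabla^2\psi\right)_+.$$

For nonnegative numbers, $(1-\prod a_i)_+\le\sum(1-a_i)_+$. Writing the determinant as a product of eigenvalues, we bound the distance by

$$C\delta+\tfrac12E_0\{|S-T|\,|S+T|\}+\sqrt m\,E_0|\nabla^2\psi-I|\le C\sqrt m\,\delta. \tag{21}$$

Here we used (18), $E_0|S|^2\le9m$, and $E_0|T|^2\le2m$. Since $(A,B)$ is determined by $\xi_0$, (21) also bounds the conditional distance between $(A,B,T)$ and $(A,B,Z)$.

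If $\xi_0$ is not good, take $A=\Theta$ and $B=\Pi X$. Then $X-B-AT=0$, and the conditional distance is at most $1\le2\sqrt K\delta$.

Applying (10) to $g=\theta_i^TX$ gives $E|H\Theta|^2\le Km$. Averaging over $\xi_0$, with the Cauchy–Schwarz inequality in (20), shows that the left sides of (5) and (6) are at most $C\sqrt m\,\varepsilon_0$. By (17), the theorem holds under the assumption of Step 1.

*Step 5. General densities.* Convolve the density of $X$ with a Gaussian of covariance $I/n$, multiply by $e^{-|x|^2/(2n)}$, normalize, and restore isotropy. The resulting vectors $X_n$ satisfy the assumption of Step 1 and converge in law to $X$ [11, App. B].

The frames that satisfy (17) for infinitely many $n$ have measure at least $1-e^{-\tau}$. Fix such a frame. The construction gives $E|A_n|^2\le(K+1)m$ and $E|B_n|^2\le N$, so $(X_n,A_n,B_n)$ converges in law along a subsequence of these $n$. The constraints on $A$ and $B$ are closed, and the left sides of (5) and (6) are lower semicontinuous under convergence in law. The limit therefore has the required properties. □

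To apply Theorem 1, define

$$G(\alpha,\beta)=E\{f(\alpha Z+\beta,Z)\},\qquad G_*=\inf_{\alpha,\beta}G(\alpha,\beta) \tag{22}$$

for $\alpha\in\mathbb R^{k\times m}$ and $\beta\in\mathbb R^k$. This Gaussian problem involves neither $N$ nor the law of $X$. Let $\Lambda=\Lambda(W,b)\in[0,\infty]$ be the supremum over $t$ of the Lipschitz constant of $x\mapsto f(W^Tx+b,t)$.

*Theorem 2:* Let $X$ be isotropic and log-concave, and let $\Theta$ belong to the set in Theorem 1. For every $k$, every Borel $f$ with values in $[0,1]$, and all $W,b,\alpha,\beta$,

$$|J(\Theta\alpha^T,\beta)-G(\alpha,\beta)|\le\varepsilon \tag{23}$$

$$J(W,b)\ge G_*-\min\left\{(1+\Lambda)\varepsilon,\ C\sqrt{(k+m)\varepsilon}\right\}. \tag{24}$$

Consequently,

$$\inf_{\alpha,\beta}J(\Theta\alpha^T,\beta)\le J(W,b)+\min\left\{(2+\Lambda)\varepsilon,\ C\sqrt{(k+m)\varepsilon}\right\}. \tag{25}$$

*Proof:* By (6), $d_{TV}(T,Z)\le\varepsilon$, which gives (23).

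In $J(W,b)=E\{f(W^TX+b,T)\}$, replace $X$ by $B+AT$ and then $T$ by $Z$. By (5) and (6),

$$\big|J(W,b)-E\{G(W^TA,\ b+W^TB)\}\big|\le(1+\Lambda)\varepsilon. \tag{26}$$

Since $G\ge G_*$, the first bound in (24) follows.

For the second bound we may assume $(k+m)\varepsilon\le1$. We smooth as in [18], using a lemma of Eldan and Klartag [19], in the form stated in [18, Lemma 9]. It says that adding independent Gaussian noise of covariance $\sigma^2I$ to an isotropic log-concave vector in $\mathbb R^n$ changes its law by at most $Cn\sigma$ in total variation.

Let $F(x)=f(W^Tx+b,\Theta^Tx)$ and $F_\sigma(x)=E\{F(x+\sigma Z')\}$, where $Z'$ is an independent standard Gaussian vector in $\mathbb R^N$. The function $F$ depends only on an orthogonal projection of rank at most $k+m$, and this projection of $X$ is isotropic and log-concave. The function $F_\sigma$ is $1/\sigma$-Lipschitz. Hence

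$$J(W,b)\ge E\{F_\sigma(X)\}-C(k+m)\sigma\ge E\{F(\tilde X)\}-C(k+m)\sigma-\varepsilon/\sigma-\varepsilon$$

where $\tilde X=B+AZ+\sigma Z'$.

Condition on $(A,B)$. Then $\tilde X$ is Gaussian, and $\tilde T=\Theta^T\tilde X$ has zero mean and covariance $(1+\sigma^2)I$. Linear regression gives $\tilde X=A'\tilde T+B'$ with $B'$ independent of $\tilde T$. Pinsker's inequality gives $d_{TV}(\tilde T,Z)\le\sigma^2\sqrt m$. Conditioning also on $B'$, we obtain

$$E\{F(\tilde X)\}\ge G_*-\sigma^2\sqrt m.$$

The choice $\sigma=\sqrt{\varepsilon/(k+m)}$ completes (24). Combining (23) and (24) gives (25). □

For Gaussian data, (5) and (6) hold with $\varepsilon=0$, $A=\Theta$, and $B=\Pi X$. Thus $G_*$ is the optimal value for Gaussian data, and Theorem 2 transfers both this value and the Gaussian design to log-concave data.

When the Gaussian problem is nondegenerate, we can also locate the optimal weights. We allow several minimizers, since permuting hidden units often produces them.

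*Corollary 1:* In the setting of Theorem 2, suppose that $G$ has exactly $r$ minimizers $(\alpha_j,\beta_j)$ and that

$$G(\alpha,\beta)\ge G_*+\kappa\min\{1,\Delta^2\}$$

where $\kappa>0$ and $\Delta$ is the Euclidean distance from $(\alpha,\beta)$ to the nearest minimizer. Let $J(W,b)\le G_*+\varepsilon$, and put $\omega=(2+\Lambda)\varepsilon/\kappa$. If $\omega\le1/16$ and $\varepsilon\le c/r$, then for some $j$,

$$|W-\Theta\alpha_j^T|^2+|b-\beta_j|^2\le Cr^2\omega. \tag{27}$$

By (23), the condition $J(W,b)\le G_*+\varepsilon$ holds for a minimizer of $J$ over any set that contains one of the points $(\Theta\alpha_j^T,\beta_j)$.

*Proof:* Evaluate $\Delta$ at $(W^TA,b+W^TB)$, and let $j$ be the random index of the nearest minimizer. By (26), $E\min\{1,\Delta^2\}\le\omega$. So $\Delta\le4\sqrt\omega$ with probability at least $15/16$.

Put $M_j=W-\Theta\alpha_j^T$ and $b_j=b-\beta_j$. Since $\Theta^TA=I$ and $\Theta^TB=0$,

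$$E\big\{|M_j^T(B+AZ)+b_j|^2\ \big|\ A,B\big\}=\Delta^2.$$

Take $c\le1/16$. Markov's inequality, (6), and (5) show that, with probability at least $3/4$,

$$|M_j^TX+b_j|\le16\sqrt\omega+16\varepsilon|M_j|.$$

For some fixed $j$, this inequality therefore holds with probability at least $3/(4r)$.

The Carbery–Wright inequality [20] states that $\Pr\{h(X)\le t^2\}\le Ct/\sqrt{Eh(X)}$ for a nonnegative quadratic polynomial $h$ of a log-concave vector. With $h(x)=|M_j^Tx+b_j|^2$, it gives

$$(|M_j|^2+|b_j|^2)^{1/2}\le Cr\big(\sqrt\omega+\varepsilon|M_j|\big).$$

For small $c$, the last term can be absorbed on the left. □

We close with two applications and two examples that show the limits of the results.

*Case 1. Lipschitz networks of any size.*

Let $f(y,d)=[g_1(d)-g_2(y)]^2$, with $g_1$ and $g_2$ taking values in $[0,1]$. The function $g_1$ may be a hard limiter, a quantizer, or the upper layers of a teacher network. If the whole network $x\mapsto g_2(W^Tx+b)$ is $\ell$-Lipschitz, then $\Lambda\le2\ell$. By (25), it outperforms the best collinear network with the same upper layers by at most $2(1+\ell)\varepsilon$. This holds even when $k$ is much larger than $N$.

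*Case 2. Networks of hard limiters.*

Here $\Lambda$ is generally infinite, and we use the second bound in (25). For fixed $m$ and $\tau$, the gap is $O(k^{1/2}N^{-1/4})$. This is uniform over all weights and all upper layers, and it tends to zero if $k=o(\sqrt N)$.

*Case 3. The rate is optimal.*

We use the curvature of the sphere, which also obstructs long line segments in [21]. Let $N\ge4$, and let $X$ be uniform on the ball of radius $\sqrt{N+2}$, which is isotropic. Take $m=1$, $k=N$, and any unit vector $\Theta=\theta$. Put

$$D(y)=\tfrac12(N+2-|y|^2),\qquad p_0=\Pr\{Z\ge6\}.$$

Let $u$ equal $1$ on $(-\infty,-1]$, $0$ on $[0,1]$, and $p_0$ on $[2,\infty)$, with linear interpolation in between. Define

$$f(y,d)=\max\big\{u(D(y)),\ \min(1,|\theta^Ty-d|)\big\}.$$

At $W=I$ and $b=0$ we have $\Lambda\le\sqrt{N+4}$ and

$$J(I,0)\le p_0\Pr\{D(X)>1\}=p_0(1+2/N)^{-N/2}\le4p_0/9.$$

We now bound $G(\alpha,\beta)$ from below.

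- If $|\alpha|<1/2$, then $|\theta^T\alpha-1|>1/2$, so $G\ge\frac12\Pr\{|Z|\ge1\}>p_0$.
- If $D(\alpha t+\beta)\ge2$ for all $|t|\le1$, then $G\ge p_0\Pr\{|Z|\le1\}\ge2p_0/3$.
- Otherwise, $t\mapsto D(\alpha t+\beta)$ has second derivative at most $-1/4$ and is below $2$ at some $t_1\in[-1,1]$. On one side of $t_1$ it is at most $2-(t-t_1)^2/8$. It is thus below $-1$ on $[6,\infty)$ or on $(-\infty,-6]$, and $G\ge p_0$.

Hence $G_*-J(I,0)\ge2p_0/9$. By (26), any $\varepsilon$ for which the decomposition of Theorem 1 exists satisfies $\varepsilon\ge c/\sqrt N$, whatever the direction $\theta$. By (23), collinear networks lose a fixed amount in this example for large $N$. So at width $N$, the dependence on $\Lambda$ in (25) cannot be removed.

*Case 4. The biases are needed.*

Let $X$ be standard Gaussian with $N\ge2$, let $k=m=1$, and fix $b=0$. For small $a>0$, let $f$ be the indicator of

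$$\{|y|>a^{-1/2}\}\ \cup\ \{|d|<a,\ |y|<1\}.$$

A collinear output $y=\alpha d$ costs at least $\Pr\{|Z|<a\}$ if $|\alpha|\le1/a$, and at least $\Pr\{|Z|>\sqrt a\}$ otherwise. A unit weight vector orthogonal to the Wiener solution costs at most

$$\Pr\{|Z|>a^{-1/2}\}+0.69\Pr\{|Z|<a\},$$

which is smaller. Thus, without a bias, collinearity can fail even for Gaussian data. The stationarity condition in [1] leaves room for this, since it is vacuous when both of its scalar coefficients vanish.

## III. Conclusion

Relative to most subspaces of fixed dimension, an isotropic log-concave distribution is close to a mixture of Gaussian distributions on affine subspaces of that dimension. The error is of order $1/\sqrt N$, which is optimal already for lines. It follows that, for bounded criteria and adjustable biases, a typical Wiener solution spans a nearly optimal first layer. This holds at any width against networks with Lipschitz constant $o(\sqrt N)$, and for arbitrary nonlinearities at width $o(\sqrt N)$.

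Discontinuous criteria at widths between $\sqrt N$ and $N$ remain open, as does the best dependence on $m$. The results concern optimal weights and do not establish convergence of an adaptive algorithm.
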